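# Feedback Enlarges the Rate-Exponent Region of Gaussian Integrated Sensing and Communications With a Message-Unaware Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how feedback coding affects sensing when a binary state is detected from a Gaussian echo by a detector that is not told the message. The encoder receives noiseless output feedback from the decoder, codes may have variable length, and the two links have independent noises. Let $\mathrm{SNR}_1$ and $\mathrm{SNR}_2$ be the communication and sensing signal-to-noise ratios. With vanishing missed-detection probability, we determine the optimal false-alarm exponent at every positive rate up to $\frac12\log\frac{1+\mathrm{SNR}_1}{1+\mathrm{SNR}_2^2/\mathrm{SNR}_1}$. This range is nonempty when $\mathrm{SNR}_2<\mathrm{SNR}_1$, and it approaches the capacity $C$ as the echo weakens. For all SNRs and all $0<R<C$, we determine the exponent to within $-\frac12\log(1-e^{-2(C-R)})$ and show that it strictly exceeds that of every stop-feedback code. For the average detection error, we find the exponent up to $O(\mathrm{SNR}_2^3)$ as $\mathrm{SNR}_2\to0$ with $\mathrm{SNR}_1$ and the rate fixed. In this limit, output feedback multiplies the exponent at capacity by $1+2/\mathrm{SNR}_1$.

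## I. Introduction

In Integrated Sensing and Communications (ISAC), one waveform carries data and illuminates a target. The resulting trade-off has been described by capacity-distortion regions [1] and, for a state that stays fixed during a transmission, by rate-exponent regions [2], [3]. Papoutsidakis and Alexandropoulos [4] asked what happens to the Gaussian rate-exponent region when the code uses feedback and has variable length [5], since such codes constrain the waveform differently. They derived achievable regions for three families of signals, but no converse.

The detector in [4] is given the message. In that case, a fixed-length code with equal-energy codewords is already optimal for both tasks [2], and it is a special variable-length code. The question of [4] becomes a question about fundamental limits when the detector does not know the message, as in bi-static and passive radar. The detector then benefits from whatever makes the waveform predictable, while the decoder needs the waveform to be unpredictable. Feedback changes this conflict, because it lets the encoder tailor the waveform to the decoder's own noise.

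Detection of an unknown codeword has been studied without feedback, through achievable regions, random-coding exponents and partial converses [3], [6], [7], and through detectors that combine pilots with random payloads [8]. A related problem, in which the information reaching a side receiver is limited, was solved without feedback in [9]. The closed-loop results of [3] concern a transmitter that observes its own echo. To our knowledge, the effect of feedback from the decoder on a message-unaware detector has not been determined.

In this paper, we show that this feedback helps sensing, and we quantify the gain. For independent Gaussian noises, the results are as follows.

- Theorem 1 bounds the false-alarm and average-error exponents of all variable-length feedback codes.
- Theorem 2 attains the false-alarm bound exactly up to an explicit rate $R_0$, which is positive when $\mathrm{SNR}_2<\mathrm{SNR}_1$. For all SNRs, its gap to the bound is exponentially small in $C-R$. The code lets the detector predict the waveform as well as if it had also observed the decoder's channel.
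- Theorem 3 and its corollaries cover all rates up to capacity when the echo is weak. They also show that, at capacity and with equal SNRs tending to zero, the average-error exponent is of order $\mathrm{SNR}$ with output feedback and at most of order $\mathrm{SNR}^2$ with stop feedback.

Several ingredients come from earlier work. The entropy step of the converse is the enhanced-receiver argument for Gaussian broadcast channels with feedback [10], [11], which we need in an information-spectrum form. The bound on the average error uses the drift representation of relative entropy (see [12]). Our codes build on the Schalkwijk–Kailath scheme [13] in its control form [14]. Related linear codes for two-message broadcasting appear in [10], [15], and modulo operations were combined with that scheme for noisy feedback in [16].

*Notation:* Logarithms are natural, and $[x]^+=\max\{x,0\}$. The density of $\mathcal N(0,t)$ is $\phi_t$, and $\phi$ is the standard Gaussian density on $\mathbb R^n$. Differential entropy is denoted by $h(\cdot)$.

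## II. System Model and Analysis Objective

A state $S\in\{0,1\}$ has fixed positive prior probabilities and is constant during a transmission. The decoder and the detector observe, respectively,

$$\tilde Y_i=X_i+\tilde Z_i,\qquad Y_i=SX_i+Z_i.$$

All noise samples are independent. We normalize so that $Z_i\sim\mathcal N(0,1)$ and $\tilde Z_i\sim\mathcal N(0,N)$. With power $P$, we have $\mathrm{SNR}_1=P/N$, $\mathrm{SNR}_2=P$ and $C=\frac12\log(1+P/N)$.

An $(\ell,M)$ Variable-Length Feedback (VLF) code consists of the following.

1. Encoders $X_i=f_i(W,\Omega,\tilde Y^{i-1})$, $i\ge1$, where $W$ is uniform on $\{1,\dots,M\}$ and $\Omega$ is private randomness. The variables $W$, $\Omega$, $S$ and the noises are independent.
2. A stopping time $\tau$ of the decoder's observations, with $\mathbb E[\tau]\le\ell$ and $\sum_{i\le\tau}X_i^2\le\tau P$ almost surely.
3. A decoder $\hat W=g_\tau(\tilde Y^\tau)$.
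4. A detector $\hat S=q_\tau(Y^\tau)$, which knows the code and $\tau$ but not $W$.

If the encoders ignore $\tilde Y^{i-1}$, as they do in [4], we speak of a *stop-feedback code*. Compared with [4], the model withholds $W$ from the detector, allows output feedback, lets the decoder control the stopping, and imposes the power constraint at the stopping time.

Define $\omega_\ell=\Pr[\hat W\ne W]$ and

$$\epsilon^{\rm F}_\ell=\Pr[\hat S=1\mid S=0],\qquad \epsilon^{\rm M}_\ell=\Pr[\hat S=0\mid S=1],\qquad \epsilon_\ell=\Pr[\hat S\neq S].$$

**Definition 1.** Let $0<R\le C$. Consider sequences of codes with $\ell\to\infty$, $\omega_\ell\to0$ and $\liminf\frac1\ell\log M\ge R$.

- The *average-error exponent* $E(R)$ is the supremum of $\liminf\frac1\ell\log(1/\epsilon_\ell)$.
- The *false-alarm exponent* $F(R)$ is the supremum of $\liminf\frac1\ell\log(1/\epsilon^{\rm F}_\ell)$ over the sequences with $\epsilon^{\rm M}_\ell\to0$.

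For stop-feedback codes we write $E_{\rm sf}$ and $F_{\rm sf}$.

A diagonal argument shows that the achievable rate-exponent pairs form closed sets. Continuous lower bounds therefore extend from $R<C$ to $R=C$. Throughout, we use

$$A=e^R,\qquad p=N(A^2-1),$$

so that $p\le P$ is the least power that supports rate $R$. We also define

$$L(R)=\frac12\log\Big(1+\frac{p}{1+N}\Big),\qquad L_{\rm sf}(R)=\frac12\log\Big(1+\frac{p}{\max\{1,N\}}\Big).\tag{1}$$

A detector that knows the waveform has false-alarm exponent $P/2$. The functions in (1) will measure the loss caused by not knowing it.

## III. Lower Bounds on the Detection Error Probability

We first show that, whenever the message is decoded, a minimum amount of information about the waveform must reach the detector. The error probability is unrestricted in the following lemma, and this is what lets us treat variable-length codes.

**Lemma 1.** Consider a sequence of length-$n$ feedback codes with input $X=X^n$, $\|X\|^2\le nP$ and $\log M\ge nR'$. Let $p_Y$ be the density of $X+Z$, and set

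$$\imath=\log\frac{\phi(Z)}{p_Y(X+Z)}.$$

Then, for every $\eta>0$,

$$\Pr\big[\hat W=W,\ \imath\le n(L(R')-\eta)\big]\to0.\tag{2}$$

If $X$ depends only on $(W,\Omega)$, then (2) holds with $L_{\rm sf}$ in place of $L$.

*Proof.* Put $Y=X+Z$. We decompose the noises as

$$Z_i=G_i+H_i,\qquad \tilde Z_i=G_i+\tilde H_i,\tag{3}$$

where $G_i=(\tilde Z_i+NZ_i)/(1+N)$. Then $G_i$ has variance $N_0=N/(1+N)$. It is independent of $(H_i,\tilde H_i)$, because both of these are multiples of $Z_i-\tilde Z_i$.

Let $\bar Y_i=X_i+G_i$ and $\mathscr F_i=\sigma(\bar Y^i,H^i,\tilde H^i)$. Given $\mathscr F_{i-1}$, denote the densities of $\bar Y_i$ and $Y_i$ by $u_i$ and $w_i=u_i*\phi_{1-N_0}$. Define

$$\alpha_i=\log\frac{\phi_{N_0}(G_i)}{u_i(\bar Y_i)},\qquad J_i=h(u_i)-h(\phi_{N_0}),$$

$$\beta_i=\log\frac{\phi_1(Z_i)}{w_i(Y_i)},\qquad K_i=h(w_i)-h(\phi_1).$$

The entropy power inequality gives $e^{2K_i}\ge N_0e^{2J_i}+1-N_0$. Thus $K_i\ge g(J_i)$, where $g(x)=\frac12\log(1-N_0+N_0e^{2x})$ is increasing and convex. By Jensen's inequality,

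$$\frac1n\sum_iK_i\ge g\Big(\frac1n\sum_iJ_i\Big).\tag{4}$$

The variables $-\log u_i(\bar Y_i)-h(u_i)$ are martingale differences. The density $u_i$ is bounded by a constant, and $|X_i|\le\sqrt{nP}$ gives, for $x>0$,

$$\Pr[u_i(\bar Y_i)\le e^{-x}\mid\mathscr F_{i-1}]\le2(\sqrt{nP}+x)e^{-x}+\Pr[|G_i|>x].$$

Their variances are therefore $O(\log^2n)$. The same holds for $-\log w_i(Y_i)-h(w_i)$. Applying the law of large numbers also to $\log\phi_{N_0}(G_i)$ and $\log\phi_1(Z_i)$, we obtain

$$\frac1n\sum_i(\alpha_i-J_i)\to0,\qquad \frac1n\sum_i(\beta_i-K_i)\to0\quad\text{in probability.}\tag{5}$$

Next, consider the law under which $(\bar Y^n,H^n,\tilde H^n)$ keeps its marginal but is independent of $(W,\Omega)$. Under it, $\Pr[\hat W=W]=1/M$. The density of the true law with respect to it is $\exp(\sum_i\alpha_i)$. Hence

$$\Pr\Big[\hat W=W,\ \sum_i\alpha_i\le n(R'-\eta)\Big]\le e^{-n\eta}.\tag{6}$$

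Finally, $\exp(\sum_i\beta_i-\imath)=\prod_i p_Y(Y_i\mid Y^{i-1})/w_i(Y_i)$ has mean one. By Markov's inequality,

$$\Pr\Big[\imath<\sum_i\beta_i-\log n\Big]\le1/n.\tag{7}$$

Since $g(R')=L(R')$ and $\eta$ is arbitrary, (4)–(7) prove (2).

Suppose now that $X$ depends only on $(W,\Omega)$. Couple the two noises through (3), taking $G_i,H_i,\tilde H_i$ independent with variances $N_0=\min\{1,N\}$, $1-N_0$ and $N-N_0$. The argument above applies unchanged, with $g=L_{\rm sf}$.

It remains to return to independent noises. As a function of $(X,Z)=(x,z)$,

$$\imath=-\log\mathbb E\exp\big(\langle z,X'-x\rangle-\tfrac12\|X'-x\|^2\big),$$

where $X'$ has the law of $X$. This function is $2\sqrt{nP}$-Lipschitz in $z$, so the Gaussian Poincaré inequality gives $\mathrm{Var}(\imath\mid X)\le4nP$. Under both couplings, $\imath$ is therefore within $o(n)$, in probability, of the same function of $X$. The law of $(X,W,\hat W)$ is also the same under both couplings, and the claim follows. ∎

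**Theorem 1.** For all $P,N>0$ and $0<R\le C$,

$$F(R)\le\frac P2-L(R),\qquad E(R)\le\frac14\Big(\frac P2-L(R)\Big).\tag{8}$$

The same bounds hold for $F_{\rm sf}$ and $E_{\rm sf}$ with $L_{\rm sf}$ in place of $L$.

*Proof.* We treat general codes. The stop-feedback case differs only in which part of Lemma 1 is used.

*Reduction to fixed length.* Fix $\delta\in(0,1)$ and $\eta>0$. Put $n=\lceil(1+\delta)\ell\rceil$ and $R'=R/(1+2\delta)$, so that $\log M\ge nR'$ for large $\ell$.

Run the encoder for $n$ channel uses regardless of $\tau$, and send zeros from the first time at which the total energy would exceed $nP$. Call the resulting input $X$. On $\{\tau\le n\}$, this system agrees with the original one up to time $\tau$, so the original decoder can be used. Define

$$\mathcal J=\{j\le n:\Pr[\tau=j]\ge n^{-2}\},\qquad \mathcal E=\{\tau\in\mathcal J,\ \hat W=W\},$$

$$\mathcal A=\bigcup_{j\in\mathcal J}\{y\in\mathbb R^n:q_j(y^j)=1\}.$$

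Markov's inequality gives $\Pr[\tau\le n]\ge\delta/2$, so $\Pr[\mathcal E]\ge\delta/3$ for large $\ell$. Since $(X,\tau,\mathbf 1_{\mathcal E})$ is independent of $Z$,

$$\Pr[Z\in\mathcal A]\le n^2\epsilon^{\rm F}_\ell,\qquad \Pr[\mathcal E,\ X+Z\notin\mathcal A]\le\epsilon^{\rm M}_\ell.\tag{9}$$

Let $\lambda(y)=\log(p_Y(y)/\phi(y))$ and $\Phi=P/2-L(R')$. We have

$$\lambda(X+Z)=\tfrac12\|X\|^2+\langle X,Z\rangle-\imath,$$

and $\langle X,Z\rangle$ has variance at most $nP$. Lemma 1 yields, for large $\ell$,

$$\Pr\big[\mathcal E,\ \lambda(X+Z)\le n(\Phi+2\eta)\big]\ge\delta/4.\tag{10}$$

*False-alarm exponent.* A change of measure in (9) and (10) gives

$$n^2\epsilon^{\rm F}_\ell\ge e^{-n(\Phi+2\eta)}\big(\delta/4-\epsilon^{\rm M}_\ell\big).$$

Letting $\ell\to\infty$ and then $\eta,\delta\to0$ proves the first bound.

*Average-error exponent.* Let $B_t$, $0\le t\le1$, be a standard $n$-dimensional Brownian motion independent of $(X,\mathbf 1_{\mathcal E})$. Set $\mathsf Y_t=tX+B_t$ and $\hat X_t=\mathbb E[X\mid\mathsf Y_s,\ s\le t]$. The innovation $\hat B_t=\mathsf Y_t-\int_0^t\hat X_s\,ds$ is a Brownian motion in the filtration of $\mathsf Y$, and the likelihood-ratio formula [17] reads

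$$\lambda(\mathsf Y_1)=\hat I+\Xi,\qquad \hat I=\int_0^1\langle\hat X_t,d\hat B_t\rangle,\qquad \Xi=\frac12\int_0^1\|\hat X_t\|^2dt.$$

Both $\hat I$ and $I=\int_0^1\langle\hat X_t,dB_t\rangle$ have variance at most $nP$. By (10), the event

$$\mathcal G=\mathcal E\cap\{\Xi\le n(\Phi+3\eta),\ |\hat I|\le n\eta,\ |I|\le n\eta\}$$

has probability at least $\delta/5$ for large $\ell$.

Consider a point halfway between the two hypotheses:

$$Y^\circ=\hat B_1+\frac12\int_0^1\hat X_t\,dt=X+B_1-\frac12\int_0^1\hat X_t\,dt.$$

Since $\hat X_t$ is bounded, Girsanov's theorem applies to the two densities

$$\exp(-\hat I/2-\Xi/4)\qquad\text{and}\qquad\exp(I/2-\Xi/4).$$

Under the first, $Y^\circ$ is standard Gaussian. Under the second, $(X,\mathbf 1_{\mathcal E},Y^\circ)$ has the law of $(X,\mathbf 1_{\mathcal E},X+Z)$. On $\mathcal G$, both densities are at least $e^{-n(\Phi/4+2\eta)}$. Splitting $\mathcal G$ according to whether $Y^\circ\in\mathcal A$, and using (9), we get

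$$n^2\epsilon^{\rm F}_\ell+\epsilon^{\rm M}_\ell\ge\frac\delta5\,e^{-n(\Phi/4+2\eta)}.$$

The second bound follows in the same limit. ∎

## IV. The Rate-Exponent Region

This section presents a stop-feedback baseline and two feedback signals. All the codes have fixed length.

### A. The Baseline: Stop Feedback

The next statement serves only for comparison. Its fixed-length ingredients are those of [6], [9].

**Proposition 1.** For $0<R\le C$, $F_{\rm sf}(R)=P/2-L_{\rm sf}(R)$.

*Proof.* The converse is part of Theorem 1. For achievability, let $R<C$ and use a reliable code with equal-energy codewords [18].

If $N\ge1$, give the codewords power $P$, and declare $\hat S=1$ when some codeword $x$ has $\langle x,y\rangle\ge n(P-\eta)$. The union bound gives the exponent $P/2-R-O(\eta)$.

If $N<1$, use power $p+\eta$ on $T$ symbols, followed by one pilot symbol of energy $T(P-p-\eta)$. Declare $\hat S=1$ when the first $T$ outputs have energy at least $T(1+p)$ and the last output exceeds $\sqrt{T(P-p-2\eta)}$. The exponent is at least $\frac12(p-\log(1+p))+\frac12(P-p-2\eta)$.

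In both cases the missed-detection probability vanishes. Let $\eta\to0$. ∎

### B. Meeting the Bound: A Lattice-Folded Feedback Signal

Lemma 1 gives the decoder's past observations to the detector. To meet the bound, we choose a feedback gain that makes these observations useless for predicting the next input. With this gain, the encoder's recursion may be unstable or may need too much power. We control it with lattice shifts, which the decoder knows and the detector can almost infer.

**Theorem 2.** For all $P,N>0$ and $0<R<C$,

$$F(R)\ge\frac P2-\frac12\log\Big(1+\frac p{1+N}+\Delta\Big),\qquad \Delta=\frac{p}{(1+N)^2}\Big[\frac{N(N+p)}{P-p}-\frac1P\Big]^+.\tag{11}$$

Consequently, if

$$0<R\le R_0\triangleq\frac12\log\frac{1+\mathrm{SNR}_1}{1+\mathrm{SNR}_2^2/\mathrm{SNR}_1},$$

then

$$F(R)=\frac{\mathrm{SNR}_2}{2}-\frac12\log\Big(1+\frac{\mathrm{SNR}_2}{\mathrm{SNR}_1+\mathrm{SNR}_2}\,(e^{2R}-1)\Big).\tag{12}$$

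For all SNRs and all $0<R<C$, the right-hand side of (12) is an upper bound that exceeds $F(R)$ by at most $-\frac12\log(1-e^{-2(C-R)})$.

*Proof.* *Parameters.* Set

$$k=\frac{A-A^{-1}}{1+N},\qquad a=A-k,\qquad v=\frac p{1+N}.$$

Direct calculation gives $a-kN=A^{-1}$ and

$$\Theta\triangleq Nk^2-P(1-a^2)=\frac{(A^2-1)(p-P+PN^2A^2)}{A^2(1+N)^2}.\tag{13}$$

Choose any $d>0$ with $d\,\Theta<P(P-p)$. The quadratic

$$r\mapsto N(A-r)^2+d(a-r)^2-P(1-r^2)$$

has discriminant $4[P(P-p)-d\,\Theta]>0$, so it is negative at some $r$. Necessarily $|r|<1$. With $b=a-r$, we obtain

$$\Pi\triangleq\frac{N(A-r)^2+db^2}{1-r^2}<P.$$

Fix $0<\eta<P-\Pi$. There are lattices whose normalized second moments tend to $1/(2\pi e)$ as the dimension grows [19]. We can therefore choose a lattice $\Lambda\subset\mathbb R^m$ whose Voronoi cell has second moment $d$ per dimension and volume

$$|\Lambda|\ge(2\pi ed)^{m/2}e^{-m\eta}.\tag{14}$$

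The code has $T$ stages of $m$ channel uses. Its length is $n=mT$, and $T\to\infty$ with $m$ fixed. Let $U_1,\dots,U_T$ be independent dithers, uniform modulo $\Lambda$ and known to all terminals. They will be fixed at the end.

*Encoder.* Represent the message by a point $V_1$ of a regular grid in $[0,1]^m$ with $\lfloor A^T/T\rfloor$ points per coordinate. The rate tends to $R$.

In stage $i$, transmit $V_i+x_0\mathbf 1$, where $x_0^2=P-\Pi-\eta$ and $\mathbf 1$ is the all-ones vector. The decoder's observation, with this pilot removed, is $\tilde V_i=V_i+\tilde Z_i$. Let $Q_i$ be the point of $\Lambda+U_i$ nearest to $\tilde V_i$, and update

$$V_{i+1}=AV_i-k\tilde V_i-bQ_i.\tag{15}$$

Given the message, all the noises and the earlier dithers, $D_i=Q_i-\tilde V_i$ is uniform on the Voronoi cell. Hence the $D_i$ are i.i.d., centered, and independent of the message and the noises. Recursion (15) can be written as

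$$V_{i+1}=rV_i-(A-r)\tilde Z_i-bD_i.$$

This is a stable autoregression with stationary power $\Pi$ per dimension. The empirical transmit power thus converges in probability to $P-\eta$. If the energy would ever exceed $nP$, the encoder sends zeros from then on. This event has vanishing probability, and we may ignore it when showing that $\omega_\ell$ and $\epsilon^{\rm M}_\ell$ vanish.

*Decoder.* By (15),

$$V_1=\sum_{i=1}^TA^{-i}(k\tilde V_i+bQ_i)+A^{-T}V_{T+1}.$$

The decoder knows the sum. The grid spacing is at least $TA^{-T}$, and $\mathbb E\|V_{T+1}\|^2$ is bounded. Rounding the sum to the grid therefore has vanishing error probability.

*Detector.* For $(y,q)\in\mathbb R^n\times\mathbb R^n$, split into $T$ stages, define $\hat v_1=0$ and

$$\nu_i=y_i-x_0\mathbf 1-\hat v_i,\qquad \xi_i=q_i-\hat v_i-\frac{v}{1+v}\nu_i,\qquad \hat v_{i+1}=a\hat v_i+kN\nu_i-bq_i.$$

The affine map $(y,q)\mapsto(\nu,\xi)$ is triangular with unit diagonal, so it preserves volume.

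Suppose that $S=1$ and $(y,q)=(Y,Q)$, and put $e_i=V_i-\hat v_i$. From (15), $V_{i+1}=aV_i-k\tilde Z_i-bQ_i$. Using $a-kN=A^{-1}$, we get

$$e_{i+1}=A^{-1}e_i-k(\tilde Z_i+NZ_i).\tag{16}$$

The prediction error is thus driven only by the combination $G_i$ in (3). Its stationary variance per dimension is $k^2N(1+N)/(1-A^{-2})=v$. Moreover,

$$\nu_i=e_i+Z_i,\qquad \xi_i=\frac{e_i-vZ_i}{1+v}+\tilde Z_i+D_i,$$

where $e_i,Z_i,\tilde Z_i,D_i$ are independent. In probability, therefore,

$$\frac{\|\nu\|^2}{n}\to1+v,\qquad \frac{\|\xi\|^2}{n}\to d+N+\frac v{1+v}=d+\frac{NA^2}{1+v}.$$

Let $\mathcal T$ be the set of pairs $(y,q)$ for which $\|\nu\|^2/n$ and $\|\xi\|^2/n$ are at most $e^{2\eta}$ times these limits. A ball of radius $\sqrt{nx}$ in $\mathbb R^n$ has volume at most $(2\pi ex)^{n/2}$, so

$$\mathrm{vol}(\mathcal T)\le(2\pi e)^n\big[(1+v)d+NA^2\big]^{n/2}e^{2n\eta}.\tag{17}$$

The detector declares $\hat S=1$ if and only if both of the following hold:

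- $\|y\|^2\ge n(1+P-2\eta)$;
- $(y,q)\in\mathcal T$ for some $q\in\prod_{i=1}^T(\Lambda+U_i)$.

The limits above show that $\epsilon^{\rm M}_\ell\to0$.

*False alarms.* Averaged over the dithers, the number of points of $\prod_i(\Lambda+U_i)$ in a measurable set equals its volume divided by $|\Lambda|^T$. The acceptance region therefore has mean volume at most $\mathrm{vol}(\mathcal T)/|\Lambda|^T$. On that region, $\phi(y)\le(2\pi)^{-n/2}e^{-n(1+P-2\eta)/2}$. By (14) and (17),

$$\mathbb E[\epsilon^{\rm F}_\ell]\le\exp\Big\{-n\Big[\frac P2-\frac12\log\Big(1+v+\frac{NA^2}{d}\Big)-4\eta\Big]\Big\}.$$

By Markov's inequality, some realization of the dithers makes each of $\omega_\ell$, $\epsilon^{\rm M}_\ell$ and $\epsilon^{\rm F}_\ell$ at most four times its mean. Fix such a realization. Now let $\eta\to0$, and then let $1/d$ decrease to $[\Theta]^+/(P(P-p))$. By (13), $NA^2/d\to\Delta$, which proves (11).

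*Consequences.* We have $\Delta=0$ exactly when $PN^2A^2\le P-p$, which is the condition $R\le R_0$. Theorem 1 then gives (12). In general,

$$\frac{\Delta}{1+v}\le\frac{p}{P-p}\cdot\frac{N(N+p)}{(1+N)(1+N+p)}\le\frac p{P-p}.$$

The gap between (8) and (11) is thus at most $-\frac12\log(1-p/P)$. Finally, $p/P=(e^{2R}-1)/(e^{2C}-1)\le e^{-2(C-R)}$. ∎

For $R<R_0$ we have $\Theta<0$, so one may take $b=0$ and discard $q$ and $\xi$. The optimal code is then a linear recursion plus a constant pilot.

**Remark.** Under $S=1$, the disturbance rate of [9] is $\frac1nI(X;Y)=\frac1n\mathbb E[\imath]$. Since $\mathbb E[(-\imath)^+]\le1$, Lemma 1 bounds it below by $L(R)-o(1)$ for reliable fixed-length codes. In the other direction,

$$I(X;Y)=\tfrac12\mathbb E\|X\|^2-D(p_Y\|\phi),\qquad D(p_Y\|\phi)\ge(1-\epsilon^{\rm M}_\ell)\log\frac1{\epsilon^{\rm F}_\ell}-\log2.$$

Since $\Delta\to0$ as $P\to\infty$, the least disturbance rate with feedback tends to $L(R)$ as the power limit grows, for every $R$ and $N$.

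### C. Reaching the Communication-Optimal Corner

We next use the Schalkwijk–Kailath signal, which remains feasible up to capacity. Put $\rho=e^{-R}$ and

$$\Sigma(\vartheta)=\frac{p(1-\rho^2)}{|1-\rho e^{\mathrm i\vartheta}|^2}.$$

For $t\ge0$, define

$$\psi(t)=\frac1{4\pi}\int_{-\pi}^{\pi}\log(1+t\Sigma)\,d\vartheta=\log\frac{\sqrt{(1+\rho)^2+tp(1-\rho^2)}+\sqrt{(1-\rho)^2+tp(1-\rho^2)}}2.\tag{18}$$

**Theorem 3.** For all $P,N>0$ and $0<R\le C$,

$$F(R)\ge\frac P2-\psi(1),\qquad E(R)\ge\frac{P-p}8+\psi(1/2)-\frac12\psi(1).$$

*Proof.* Let $R<C$ and $0<\eta<P-p$.

*Ideal code.* Partition the real line into $M=\lfloor A^T/T^2\rfloor$ intervals that are equiprobable under $\mathcal N(0,p)$. Draw $X_1$ from this law conditioned on interval $W$, and set

$$X_{i+1}=AX_i-(A-\rho)\tilde Y_i=\rho X_i-(A-\rho)\tilde Z_i.$$

Then $X^T$ is stationary Gaussian with variance $p$ and spectrum $\Sigma$. Denote its law by $\gamma$ and its covariance matrix by $K$.

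The decoder knows $X_1$ up to the error $A^{-T}X_{T+1}$. Its error probability is therefore at most $\Pr[|X_{T+1}|>T]+O(MTA^{-T})$, which vanishes.

*Energy constraint.* Simply truncating the signal could spoil an exponentially small missed-detection probability, so we use a coupling. Let $\gamma'$ be $\gamma$ conditioned on $\|X^T\|^2\le T(p+\eta)$. Since $\Sigma$ is bounded, Gaussian concentration shows that the excluded event has probability at most $e^{-cT}$ for some $c>0$ and all large $T$.

As long as the actual and ideal inputs have agreed, the encoder computes the next ideal input. It maps this input, by a maximal coupling, to a sample of $\gamma'(\cdot\mid\text{past inputs})$. After a disagreement, it samples from that conditional law privately.

The ideal innovation at each step is independent of all earlier inputs and coupling decisions, so the transmitted vector has law exactly $\gamma'$. The probability of a first disagreement at step $i$ is at most the $\gamma$-average of the total variation distance between the two conditional laws. This average is at most $2d_{\rm TV}(\gamma,\gamma')\le2e^{-cT}$. Summing over $i$ shows that decoding remains reliable.

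We append one pilot symbol of energy $T(P-p-\eta)$. The power constraint now holds almost surely.

*Detection.* Let $p_1$ be the density of the detector's observations under $S=1$ for the ideal input $\gamma$ and the pilot. Let $p_0$ be the noise density. For $0<s<1$,

$$\int p_1^sp_0^{1-s}=e^{-s(1-s)T(P-p-\eta)/2}\,\frac{\det(\mathrm{Id}+K)^{(1-s)/2}}{\det(\mathrm{Id}+(1-s)K)^{1/2}}.$$

Szegő's theorem [20] gives $\frac1{2T}\log\det(\mathrm{Id}+tK)\to\psi(t)$. The integral therefore equals $e^{-T\chi(s)+o(T)}$, where

$$\chi(s)=\tfrac12s(1-s)(P-p-\eta)+\psi(1-s)-(1-s)\psi(1).$$

Declare $\hat S=1$ when $p_1\ge e^{Tx}p_0$. Since $\gamma'\le2\gamma$ for large $T$, Chernoff's bound gives

$$\epsilon^{\rm F}_\ell\le e^{-T(\chi(s)+sx)+o(T)},\qquad \epsilon^{\rm M}_\ell\le2e^{-T(\chi(s)-(1-s)x)+o(T)}.$$

The choice $s=1/2$, $x=0$ proves the bound on $E$ as $\eta\to0$. Taking $x$ just below $\chi(s)/(1-s)$ gives $F(R)\ge\chi(s)/(1-s)$. Let $s\to1$ and $\eta\to0$, and use $\psi'(0)=p/2$. ∎

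**Corollary 1.** For all SNRs and all $0<R<C$, we have $F(R)>F_{\rm sf}(R)$. This also holds at $R=C$ if $\mathrm{SNR}_2\le\mathrm{SNR}_1$. Moreover, for all SNRs,

$$\lim_{R\to0}\frac{P/2-F(R)}{R}=\frac{\mathrm{SNR}_2}{\mathrm{SNR}_1+\mathrm{SNR}_2}.$$

*Proof.* If $N\le1$, then $\Sigma$ is nonconstant with mean $p$. Jensen's inequality gives $\psi(1)<\frac12\log(1+p)=L_{\rm sf}(R)$, and Theorem 3 applies.

For the other claims, we concatenate codes and declare $\hat S=1$ only when all the component tests do. False-alarm probabilities then multiply.

Let $N>1$ and $R<C$, so that $L_{\rm sf}(R)=R$. Fix $R_1>0$. Since $L(R_1)<R_1$, Theorem 2 provides a large power $P_1$ at which the loss from $P_1/2$ is strictly less than $R_1$. Use this code on a small fraction of the block. For a small enough fraction, the remaining rate is positive and below the capacity of the remaining resources. There, use the code of Proposition 1, whose loss equals its rate. The total loss is strictly less than $R$.

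For the limit, Theorem 1 gives the lower bound $L'(0)=N/(1+N)$. For the upper bound, fix $R_1$ and use Theorem 2 with rate $R_1$ and power $P/t$ on a fraction $t=R/R_1$ of the block. Remain silent on the rest. As $R\to0$, the loss is at most $t\,(L(R_1)+o(1))$. Finally, let $R_1\to0$. ∎

**Corollary 2.**

(a) Fix $\mathrm{SNR}_1$ and $0<R\le C$, and let $P=\mathrm{SNR}_2\to0$. Then

$$E(R)=\frac{P-p}{8}+\frac{p^2+2Np}{16}+O(P^3),\qquad F(R)=4E(R)+O(P^3).$$

At capacity,

$$\frac{E(C)}{E_{\rm sf}(C)}\to1+\frac2{\mathrm{SNR}_1}.$$

(b) Let $\mathrm{SNR}_1=\mathrm{SNR}_2=P\to0$. Then $E_{\rm sf}(C)\le P^2/16$, whereas

$$\frac{2\sqrt3-\sqrt5-1}{8}\,P-O(P^2)\le E(C)\le\frac P{16}+O(P^2).$$

*Proof.* (a) Here $\rho$ is fixed, and $N$, $p$ and $\max\Sigma$ are all $O(P)$. We have

$$\frac1{2\pi}\int_{-\pi}^\pi\Sigma^2d\vartheta=p^2\,\frac{1+\rho^2}{1-\rho^2}=p^2+2Np.$$

It follows that

$$\psi(t)=\frac{tp}2-\frac{t^2(p^2+2Np)}4+O(P^3),\qquad L(R)=\frac p2-\frac{p^2+2Np}4+O(P^3).$$

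Theorems 1 and 3 therefore agree up to $O(P^3)$.

At $R=C$ we have $p=P$, and Theorem 1 gives $E_{\rm sf}(C)\le P^2/16+O(P^3)$. For a matching bound, use codewords of energy $nP$ and compare $\|y\|^2$ with $n(1+P/2)$. The false-alarm exponent is $\frac12(P/2-\log(1+P/2))$. Chernoff's bound with parameter $P/4$ gives a missed-detection exponent of at least

$$\frac12\log(1+P/2)+\frac{P^2/4}{1+P/2}-\frac P4(1+P/2).$$

Both expressions equal $P^2/16+O(P^3)$, and the ratio follows.

(b) Now $N=1$, $p=P$ and $\rho=(1+P)^{-1/2}$. Equation (18) gives $\psi(t)=\frac P4(\sqrt{1+4t}-1)+O(P^2)$. Substitute this in Theorem 3, and apply Theorem 1 for both upper bounds. ∎

## V. Numerical Results

Table I evaluates the closed-form expressions. The lower bound is the larger of those in Theorems 2 and 3 (Theorem 3 alone at $R=C$), and the upper bound is (8).

**Table I.** False-alarm exponents, with rates and exponents in nats per channel use.

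| $\mathrm{SNR}_1$ | $\mathrm{SNR}_2$ | $R$ | $F_{\rm sf}(R)$ | $F(R)$, lower | $F(R)$, upper |
|---|---|---|---|---|---|
| 0 dB | −10 dB | $R_0=0.342$ | 0.00325 | 0.00732 | 0.00732 |
| 0 dB | −10 dB | $C=0.347$ | 0.00234 | 0.00590 | 0.00649 |
| 10 dB | 0 dB | $R_0=1.151$ | 0.179 | 0.201 | 0.201 |
| 10 dB | 0 dB | $C=1.199$ | 0.153 | 0.165 | 0.177 |
| 10 dB | 10 dB | 0.5 | 4.500 | 4.664 | 4.690 |
| 20 dB | 20 dB | 1 | 49.000 | 49.270 | 49.283 |

When the echo is 10 dB weaker than the communication link, the exact formula (12) covers more than 98% of the rate interval in the first example and 96% in the second. In the first example, feedback more than doubles the exponent at $R_0$ and at capacity. The average-error exponent behaves similarly there: $0.00130\le E(C)\le0.00163$, while $E_{\rm sf}(C)\le0.00059$.

The last two rows use equal SNRs, as in [4]. There $R_0=0$, and the lattice-folded signal attains more than 85% of the largest gain allowed by Theorem 1.

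## VI. Conclusion and Future Work

For a Gaussian detector that does not know the message, output feedback from the decoder improves the trade-off between sensing and communications. We determined the optimal false-alarm exponent of all VLF codes for $R\le R_0$. At other rates below capacity, we determined it to within a gap that is exponentially small in $C-R$, uniformly in the SNRs. For weak echoes, we also found the average-error exponent through second order, including the gain $1+2/\mathrm{SNR}_1$ at capacity.

The exact value of $F(R)$ for $\max\{R_0,0\}<R\le C$ remains open, as does the exact value of $E(R)$ at fixed SNRs. It would also be useful to know how much of the gain survives when the feedback link is noisy or has limited rate.
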